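# The Exact Error Exponent of Concave Thresholding Bandits, Uniformly in the Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed budget Thresholding Bandit problem with $K$ arms, $\sigma^2$-sub-Gaussian noise and a concave sequence of means. Let $T$ be the budget, let $\Delta$ be the smallest distance from a mean to the threshold, and put $x=T\Delta^2/\sigma^2$. Cheshire, Ménard and Carpentier (2021) bound the probability of error by $3K^{12}e^{-x/576}$. For every $\epsilon>0$ we give a strategy with probability of error at most $C_\epsilon e^{-(3/8-\epsilon)x}$ once $T\ge C_\epsilon\log K$. It knows neither $\Delta$ nor $\sigma$. We also show that, for every $K\ge3$, the constant $3/8$ cannot be improved, even by a learner who is told all the gaps.

## 1 Introduction

In the Thresholding Bandit problem (TBP), a learner spreads $T$ samples sequentially over $K$ unknown distributions, called arms. It must then say which arms have a mean above a known threshold. We work in the *problem dependent regime*, where the probability of misclassifying some arm is bounded in terms of the gaps $\Delta_k$ between the means and the threshold. Write $\Delta=\min_k\Delta_k$ and $x=T\Delta^2/\sigma^2$. What can be achieved depends on the shape of the means.

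**Unstructured case.** Locatelli et al. (2016) show that the exponent of the optimal probability of error is of order $T/(\sigma^2\sum_k\Delta_k^{-2})$, up to additive logarithmic terms.

**Monotone constraint.** Here the problem is a noisy binary search (Feige et al., 1994; Karp and Kleinberg, 2007; Gretta and Price, 2023). Cheshire et al. (2021) obtain a probability of error of at most $\exp(-x/48+12\log K)$. A term of order $\log K$ is unavoidable; see Section 5.

**Concave constraint.** For $T>108\log K$, Cheshire et al. (2021) give the upper bound $3\exp(-x/576+12\log K)$, together with a local lower bound $\frac14e^{-9x}$. To our knowledge these remain the best published bounds. They leave open whether $K$ has to appear in the error, and what the right constant in the exponential is.

We answer both questions. The number of arms only enters through a requirement $T\gtrsim\log K$, which involves neither the gaps nor the noise. The minimax constant is exactly $3/8$.

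**Organisation of the paper.** Section 2 fixes the notation and Section 3 states the bounds. Section 4 describes the algorithm, and Section 5 discusses the results and their limits. Appendix A covers related work, and Appendices B to D contain the proofs.

## 2 Setting

**Problem formulation.** There are $K\ge3$ arms. Arm $k\in[K]$ has a distribution $\nu_k$ with mean $\mu_k$, which is $\sigma^2$-sub-Gaussian for some $\sigma>0$:
$$\mathbb E_{X\sim\nu_k}e^{t(X-\mu_k)}\le e^{\sigma^2t^2/2}\qquad\text{for all }t\in\mathbb R.$$
After a translation the threshold is $0$. We set
$$A^*=\{k:\mu_k\ge0\},\qquad \Delta=\min_k|\mu_k|,\qquad x=T\Delta^2/\sigma^2,$$
and assume $\Delta>0$.

**Concave case.** Let $\mathcal B_c$ be the set of problems with $\mu_{k-1}+\mu_{k+1}\le2\mu_k$ for $1<k<K$. Then $A^*$ is an interval of integers, possibly empty.

Suppose that $A^*=[a,b]$ is not empty. The minimal gap is attained at one of $a-1,a,b,b+1$. The means change by at least $2\Delta$ where they cross the threshold, so concavity gives
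$$\mu_{k+1}-\mu_k\ge2\Delta\ \ (k<a),\qquad \mu_{k-1}-\mu_k\ge2\Delta\ \ (k>b). \tag{1}$$
In particular, $\mu_k\le-(2d-1)\Delta$ at distance $d\ge1$ from $A^*$.

**Strategy and probability of error.** A strategy $\pi$ draws at most $T$ samples, choosing each arm from the past observations, and returns a set $\hat A$. Its probability of error is $e_T^{\nu,\pi}=\mathbb P_\nu(\hat A\ne A^*)$. We write $e_T^*(K,\Delta)$ for $\inf_\pi\sup_\nu e_T^{\nu,\pi}$, where the supremum is over the problems of $\mathcal B_c$ with minimal gap at least $\Delta$.

## 3 Minimax rates

We begin with the lower bound, which is proved in Appendix B.

**Theorem 1.** *Let $K\ge3$ and $\Delta>0$. There are four Gaussian problems in $\mathcal B_c$, with the same vector of gaps and with minimal gap $\Delta$, such that for every $T$ and every strategy $\pi$ one of them satisfies*
$$e_T^{\nu,\pi}\ge\frac17\exp\left(-\frac38\,\frac{(T+1)\Delta^2}{\sigma^2}-5\sqrt x\right).$$

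The algorithm of Section 4 takes as inputs only $K$, $T$ and an integer $J$ that sets the precision. Its guarantee is proved in Appendices C and D.

**Theorem 2.** *There is a universal constant $J_0$ with the following property. Let $J\ge J_0$ and $T\ge J^5\log K+J^{30J}$. Then on every $\nu\in\mathcal B_c$ the algorithm $\pi=$ Score-CTB satisfies*
$$e_T^{\nu,\pi}\le\exp\left(-\Big(\frac38-\frac7J\Big)\frac{T\Delta^2}{\sigma^2}+J^{34}\right).$$

With $J$ fixed, this gives $e_T^{\nu,\pi}\le Ce^{-x/3}$ for all $T\ge C\log K$, where $C$ is universal. Since $J$ is arbitrary, the two theorems also identify the exponent.

**Corollary 3.** *Along any sequence of parameters with $x\to\infty$ and $\log K=o(T)$,*
$$-\log e_T^*(K,\Delta)=\Big(\frac38+o(1)\Big)\frac{T\Delta^2}{\sigma^2}.$$

The corollary allows $\log K$ to be much larger than $x$. In that range the earlier upper bound exceeds $1$.

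## 4 An optimal algorithm in the problem dependent regime

A fraction $1/J$ of the budget goes to searches, which produce short lists of candidate intervals. The rest goes to a scoring game between the candidates. The searches need the order of magnitude of $\Delta$, and the game gradually reveals it, so we alternate the two over $J$ epochs.

### 4.1 Locating the endpoints

To *read* an arm *at level* $\rho\ge1$ is to average $\lceil2T/\rho\rceil$ fresh samples from it. The reading is *accurate* if it is within $\rho\Delta$ of the mean. Its *price* is $1/\rho$. By (1), a search at spatial scale $\ell$ only needs readings at a level of order $\ell$, so the prices form a geometric series. Put $\rho_0=J^{12}$.

**Core.** Start from $[l,r]=[1,K]$. While $\ell=r-l>J^2$, read the arms $i=l+\lfloor\ell/3\rfloor$ and $i'=r-\lfloor\ell/3\rfloor$ at level $\ell/4$. Set $l=i$ if the reading of $i$ is the smaller one, and set $r=i'$ otherwise. The final interval $W$ is the *core*.

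**Bracket$(\delta,\kappa,L)$.** This routine shrinks two intervals, which by default are $[1,\max W]$ and $[\min W,K]$. Call the first one $[l,r]$. While $\ell=r-l>L$, read $i=l+\lfloor\ell/2\rfloor$ at level $\ell/(8\kappa)$. Set $l=i$ if the reading is below $-\ell\delta/8$, and set $r=i+\lfloor\ell/4\rfloor$ otherwise. The second interval is treated by the mirror image of this rule. The two results are the *brackets*.

**Probe.** This routine looks for an arm whose gap is comparable to $\Delta$. Among several readings, the *best* is the one of smallest absolute value.

1. Read every arm of $W$ at level $T^2$. If some reading is nonnegative, run an ordinary bisection on the signs from that arm towards each end. Use readings at level $T^2$, and count the fictitious arms $0$ and $K+1$ as negative. Let $k_0$ be the arm with the best reading of this step.
2. Read $k_0$ at level $\rho_0$, obtaining $y$. Run Bracket$(|y|/(5T^2),5T^2,T^3)$.
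3. Set $k=k_0$. For $\rho=2^i\rho_0$, with $i$ decreasing from $\lceil2\log_2T\rceil$ to $0$:
   - read $k$ at level $\rho$, obtaining $y$;
   - run Bracket$(|y|/(9\rho),9,\rho^{1/4})$, starting from the brackets of step 2;
   - read at level $\rho$ all arms within distance $1$ of the resulting brackets;
   - replace $k$ by the arm with the best of these readings and $y$.
4. Read $k$ and $k_0$ at level $\rho_0$. The arm with the better reading is the *probe*, and $\hat D$ is the absolute value of that reading.

### 4.2 Scoring the candidates

A *list* is a nonempty set $\mathcal L$ of intervals, each of which is empty or meets $W$. An arm is *contested* if it belongs to some members of $\mathcal L$ but not to all. The following arms are called *active*:

- the contested arms among $a-1,a,b,b+1$, for each nonempty $[a,b]\in\mathcal L$;
- if no arm belongs to all members, the arms of the smallest interval $W'$ containing the contested arms of $W$.

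For $I\in\mathcal L$, let $C(I)$ be the convex set of vectors $m\in\mathbb R^K$ that are concave on $W$ and satisfy
$$m_k\ge1\ \ (k\in I),\qquad m_k\le-1\ \ (k\notin I),\qquad m_k\le-3\ \ (I\neq\emptyset,\ \operatorname{dist}(k,I)\ge2).$$
If $A^*\in\mathcal L$, then $\mu/\Delta\in C(A^*)$ by (1).

A *design* is a probability vector $w$ on the arms, together with real numbers $h_{I,k}$, such that
$$\sum_kw_k\big(2h_{I,k}m_k-h_{I,k}^2\big)\ge\frac34\qquad\text{for all }I\in\mathcal L,\ m\in C(I). \tag{2}$$
One may think of $h_{I,k}$ as the bet of candidate $I$ on arm $k$. Condition (2) makes the winnings of the true candidate positive with error exponent $3x/8$, whatever $\Delta$ and $\sigma$ are. The key result, proved in Appendix D, is that the bets can be made to cancel.

**Proposition 4.** *Let $p$ be a probability vector on $\mathcal L$ such that some $p_I$ equals $1/4$, or all $p_I$ are at most $1/4$. Then there is a design, supported on the active arms, with $\sum_Ip_Ih_{I,k}=0$ for every $k$.*

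For an interval $A$ and $z\ge0$, let $v(A,z)\in\mathbb R^{\mathcal L}$ have coordinate $3z$ at $I=A$ and $-z$ elsewhere. With inequalities read coordinatewise, define
$$\mathcal T_A=\{G\in\mathbb R^{\mathcal L}:G\le v(A,z)\text{ for some }z\ge0\},\qquad\mathcal T=\bigcup_{A\in\mathcal L}\mathcal T_A.$$
A vector of $\mathcal T$ has at most one positive coordinate. We keep the vector of scores $G$ close to $\mathcal T$ by the method of Blackwell (1956).

**Round.** Let $n=J^9$.

- If $G\in\mathcal T$, put all of $w$ on the probe, with $h_{I,k}=1$ for $k\in I$ and $-1$ otherwise. This is a design.
- Otherwise, let $\Pi$ be a Euclidean nearest point to $G$ in $\mathcal T$. Take the design of Proposition 4 for $p$ proportional to $G-\Pi$. Lemma 7 shows that this is allowed.

Sample each arm $n_k=\lceil nw_k\rceil$ times, and let $\hat\mu_k$ be the average (zero if $n_k=0$). Add to each score $G_I$ the amount
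$$g_I=n\sum_kw_kh_{I,k}\hat\mu_k.$$
All choices are made by fixed measurable rules.

### 4.3 The algorithm

Let $B=\lfloor(1-2/J)T/(Jn)\rfloor$ and $T_e=Bn$.

> **Algorithm Score-CTB.** Run Core and Probe. Set $A_1=\emptyset$, $z_1=0$ and $S_1=0$. For $j=1,\dots,J$:
>
> 1. Run Bracket$(2^{-i}S_j,2,J^5)$ for $i=1,\dots,J^2$. Let $V_j$ consist of $W$, the probe, and all arms within distance $1$ of these brackets. Read each arm of $V_j$ at level $\rho_0$.
> 2. Take $\emptyset$ and all intervals that meet $W$ and have both endpoints in the union of these brackets. Keep those that agree in sign with every such reading of $V_j$ whose absolute value exceeds $\rho_0S_j$. They form $\mathcal L_j$. If none is left, set $\mathcal L_j=\{\emptyset\}$.
> 3. Play $B$ rounds on $\mathcal L_j$, starting from $G=v(A_j,z_j)$.
> 4. Take a nearest point $\Pi$ to $G$ in $\mathcal T$. Choose $A_{j+1}\in\mathcal L_j$ and $z\ge0$ with $\Pi\le v(A_{j+1},z)$. Set $z_{j+1}=\min(z,TS_j/J)$.
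> 5. Set $S_{j+1}=J\max(S_j,Y_j)$, where $Y_j=\frac1{T_e}\sum_k\big|\sum_{\text{rounds of epoch }j}nw_k\hat\mu_k\big|$.
>
> Return $A_{J+1}$ if $z_{J+1}>J^{-14}T\hat D$, and $\emptyset$ otherwise.

The number $S_j$ is a tentative upper bound on $\Delta$. While it is too small, the list may miss $A^*$, and the cap in step 4 limits the damage. The last test handles the case $A^*=\emptyset$, in which the probe may have a large gap.

## 5 Discussion

### 5.1 Where the constant comes from

An interval $[a,b]$ has four boundary arms, but concavity links them. If $a$ is in fact below the threshold and $A^*$ lies to its right, then $\mu_{a-1}\le-3\Delta$. Samples from $a-1$ therefore also test $a$.

Three alternatives remain that must be tested separately: extending to the left, extending to the right, and the empty set. Theorem 1 is built from these three. Proposition 4 shows that all other alternatives can be handled at no extra cost.

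### 5.2 Comparison of rates between settings

The table gives, up to universal constants, a budget sufficient for a probability of error $\delta\le1/2$.

| Means | Sufficient budget |
|---|---|
| Monotone or concave (Cheshire et al., 2021) | $\log K+\sigma^2\Delta^{-2}\log(K/\delta)$ |
| Concave (Theorem 2) | $\log K+\sigma^2\Delta^{-2}\log(1/\delta)$ |

The second line is impossible for monotone means. Take $K$ distinct monotone Gaussian problems with means $\pm\Delta$. Under any strategy their pairwise Kullback–Leibler divergences are at most $2x$. By Fano's inequality, one of them has error at least $1-(2x+\log2)/\log K$. So the two constraints differ in the problem dependent regime as well as in the problem independent one.

### 5.3 Limits of the results

The constants in Theorem 2 are very large and have not been optimised. At moderate budgets the earlier bound can be the smaller one, and Score-CTB is not meant as a practical method.

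The constant $3/8$ is optimal among bounds expressed through the minimal gap. Particular vectors of gaps may allow a larger exponent.

## A Related work

**Concave constraint.** The closest work is Cheshire et al. (2021). The observation (1) is theirs, as is the plan of finding the region above the threshold before searching for its endpoints. Cheshire et al. (2020) show that the minimax simple regret is of order $\sqrt{\log\log K/T}$. This does not conflict with Theorem 2, since no minimal gap is assumed there. Carpentier et al. (2026) study the sharp rate of one-dimensional noisy convex optimisation, where the criterion is the optimisation error.

**Exact exponents.** Komiyama et al. (2022) characterise the minimax exponent of best arm identification for fixed $K$ by a variational formula, using changes of measure that vary over time. The two-phase argument behind Theorem 1 is of that kind. It is also close to the analysis of feedback codes with few messages that goes back to Berlekamp (1964).

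**Tools.** Core is a noisy form of classical unimodal search (Kiefer, 1953). Geometric allocation of effort along a search appears, for instance, in Davenport and Arias-Castro (2012). The distance argument of Lemma 7 is due to Blackwell (1956). For the view of tests as bets see Shafer (2021), and for its links with approachability see Zhao (2026).

## B Proof of Theorem 1

Let $m^0=(-1,1,-1)$. For $i=1,2,3$, let $m^i$ be $m^0$ with the sign of coordinate $i$ reversed. Problem $i$ has Gaussian arms of variance $\sigma^2$, with means $\Delta m^i$ on the first three arms and $\Delta(13-4k)$ on each arm $k\ge4$.

In units of $\Delta$, the successive increments of the means begin with
$$(2,-2,-2),\quad(0,-2,-2),\quad(0,0,-2),\quad(2,0,-4),$$
and continue with $-4$. So the four problems are concave. They have the same gaps, and only problem $0$ has $A^*=\{2\}$. Let $\mathbb P_i$ be the law of the history under problem $i$.

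Define another Gaussian law $\mathbb Q$ as follows. During the first $T-\lfloor T/4\rfloor$ pulls, the first three arms have means $\Delta m^0/2$. Let $\iota$ be the one among them that is pulled least in this phase. It is pulled at most $(T+1)/4$ times. During the remaining pulls, the three arms have means $\Delta m^\iota/2$. The other arms keep their common means.

Let $d_{i,t}$ be the mean under $\mathbb Q$ minus the mean under $\mathbb P_i$ of the arm pulled at time $t$. Then $|d_{i,t}|\le3\Delta/2$ and
$$\log\frac{d\mathbb Q}{d\mathbb P_i}=\sum_t\frac{d_{i,t}^2}{2\sigma^2}+M_i,$$
where $M_i$ is a sum of $\mathbb Q$-martingale differences with $\mathbb E_{\mathbb Q}M_i^2\le9x/4$. By Chebyshev's inequality, the event $E=\{\max_iM_i\le5\sqrt x\}$ has $\mathbb Q(E)\ge0.64$.

For $i=0$, we have $|d_{i,t}|\le\Delta/2$ except when arm $\iota$ is pulled in the second phase. For $i=\iota$, the same holds except when arm $\iota$ is pulled in the first phase. In both cases,
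$$\sum_t\frac{d_{i,t}^2}{2\sigma^2}\le\Big(\frac T8+\frac{T+1}4\Big)\frac{\Delta^2}{\sigma^2}\le\frac38\,\frac{(T+1)\Delta^2}{\sigma^2}.$$

The events $E_0=\{\hat A\ne\{2\}\}$ and $E_i=\{\hat A=\{2\},\iota=i\}$, $i=1,2,3$, form a partition, and $E_i$ is an error under $\mathbb P_i$. Hence
$$\sum_{i=0}^3\mathbb P_i(E_i)\ge\mathbb Q(E)\exp\left(-\frac38\frac{(T+1)\Delta^2}{\sigma^2}-5\sqrt x\right).$$
The claim follows since $0.64/4\ge1/7$. ∎

## C Proof of Theorem 2

We may assume $x\ge J^{34}$, since otherwise the bound exceeds $1$. Throughout, $J$ is larger than a universal constant, and $O(\cdot)$ hides universal constants. Let $D\ge\Delta$ be the gap of the probe. By construction,
$$|V_j|\le3J^7,\qquad|\mathcal L_j|\le J^{15},\qquad(1-3/J)\,T/J\le T_e\le T/J.$$

### Step 1: The budget

Each iteration of Core or Bracket multiplies $\ell$ by at most $3/4$. So Core has total price $O(J^{-2})$, and Bracket$(\delta,\kappa,L)$ has total price $O(\kappa/L)$. Each makes a number of readings that is logarithmic in its initial length. Whatever the observations, we get the following bounds.

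| Part | Number of readings | Total price |
|---|---|---|
| Core | $O(\log K)$ | $O(J^{-2})$ |
| Probe, steps 1, 2, 4 | $O(J^2+\log K)$ | $O(1/T+1/\rho_0)$ |
| Probe, step 3 | $O(\log^2T+J^3\sqrt T)$ | $O(\rho_0^{-1/4})$ |
| Epochs | $O(J^3\log K+J^8)$ | $O(J^{-2})$ |

A reading at level $\rho$ uses at most $1+2T/\rho$ samples. By the assumption on $T$, all readings together use $O(T/J^2)\le T/J$ samples. The rounds use at most $JB(n+3J^7)\le(1-1/J)T$ samples. The budget is therefore respected.

Let $\xi_1$ be the event that all readings are accurate. Given the past, a reading at level $\rho$ is inaccurate with probability at most $2e^{-\rho x}\le2e^{-x}/\rho$. The total price is at most $1/2$, so $\mathbb P(\xi_1^c)\le e^{-x}$.

### Step 2: Actions of the searches on $\xi_1$

**Lemma 5.** *Suppose that $\xi_1$ holds and $A^*=[a,b]\ne\emptyset$. Then:*

1. *$W$ meets $A^*$.*
2. *If $\Delta\in[\delta,\kappa\delta]$ and the initial intervals of a call to Bracket contain $a$ and $b$ respectively, then so do the brackets.*
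3. *$\hat D\le5\rho_0\Delta$ and $D\le6\rho_0\Delta$.*

*Proof.* (1) Suppose that $A^*$ meets $[l,r]$ but not $[i,r]$. Then $b<i$, and (1) gives $\mu_i-\mu_{i'}\ge2\Delta\ell/3$. The two reading errors total at most $\Delta\ell/2$. So Core keeps $[l,i']$, which meets $A^*$. The other case is symmetric.

(2) Every call has $L\ge\max(2J^2,8\kappa)$. In the first interval we always have $r\le\max W$, so $i\le r-\ell/2<\min W\le b$. The reading error is at most $\ell\delta/8$.

If the reading is below $-\ell\delta/8$, then $\mu_i<0$, and hence $i<a$. Otherwise $\mu_i\ge-\ell\Delta/4$, and (1) gives $a-i\le\ell/4$. In both cases $a$ stays in the interval. The argument for $b$ is symmetric.

(3) If a reading in step 1 of Probe has the wrong sign, its absolute value is at most $T^2\Delta$. If all signs are right, the bisections read all existing arms among $a-1,a,b,b+1$, and one of these has gap $\Delta$. In both cases $|\mu_{k_0}|\le3T^2\Delta$.

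It suffices to show that one of the two arms read in step 4 has gap at most $4\rho_0\Delta$. So assume $|\mu_{k_0}|>4\rho_0\Delta$. In step 2 we then have $\Delta\le|y|\le5T^2\Delta$, so the brackets of that step contain $a$ and $b$.

We show by induction that each iteration of step 3 starts with $|\mu_k|\le8\rho\Delta$ and ends with $|\mu_k|\le4\rho\Delta$. The first inequality holds initially, since $\rho\ge T^2$.

- If $|\mu_k|\le2\rho\Delta$, then $|y|\le3\rho\Delta$.
- Otherwise $\rho\Delta\le|y|\le9\rho\Delta$, so part 2 applies. An arm of gap $\Delta$ is then read at level $\rho$.

Either way, the best reading has absolute value at most $3\rho\Delta$, and its arm has gap at most $4\rho\Delta$. The last iteration has $\rho=\rho_0$. ∎

### Step 3: The scales and the lists

Let $\xi_2$ be the event that, for every epoch $j$ and every $k\in V_j$,
$$\Big|\sum_{\text{rounds of epoch }j}nw_k(\hat\mu_k-\mu_k)\Big|\le T\Delta.$$
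The set $V_j$ is fixed before these rounds begin, and each term is conditionally $n\sigma^2$-sub-Gaussian. Since $T_e\le T/2$, a union bound gives $\mathbb P(\xi_2^c)\le6J^8e^{-x}$.

**Lemma 6.** *On $\xi_1\cap\xi_2$, every arm sampled in a round has $|\mu_k|\le J^{14J}D$. Moreover, $A^*\in\mathcal L_j$ whenever $S_j\ge\Delta$.*

*Proof.* The active arms lie in $V_j$. A contested arm of $V_j$ has a reading of absolute value at most $\rho_0S_j$, so $|\mu_k|\le\rho_0(S_j+\Delta)$.

If no arm belongs to all members of the list, then no reading of $V_j$ exceeds $\rho_0S_j$. This gives the same upper bound on $\mu_k$ for $k\in W'$. The lower bound extends from the endpoints of $W'$ by concavity. So all arms sampled in the rounds of epoch $j$, including the probe, satisfy $|\mu_k|\le\rho_0(S_j+D)$.

On $\xi_2$ it follows that
$$Y_j\le\rho_0(S_j+D)+6J^8\Delta\le2\rho_0(S_j+D).$$
Thus $S_{j+1}+D\le J^{14}(S_j+D)$, and so $S_j+D\le J^{14(j-1)}D$. This proves the first claim.

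Now let $S_j\ge\Delta$. Every reading of $V_j$ of absolute value above $\rho_0S_j$ has the right sign, which settles the case $A^*=\emptyset$. Otherwise Lemma 5 gives $S_j\le6J^{14J+12}\Delta\le2^{J^2}\Delta$. One of the calls to Bracket therefore has $\Delta\in[\delta,2\delta]$, and its brackets contain the endpoints of $A^*$. Since $A^*$ meets $W$, it is in the list. ∎

### Step 4: The scores stay close to $\mathcal T$

**Lemma 7.** *In a round with $G\notin\mathcal T$, the vector $p$ satisfies the assumption of Proposition 4. In every round,*
$$\operatorname{dist}(G+g,\mathcal T)^2\le\operatorname{dist}(G,\mathcal T)^2+\|g\|^2.$$

*Proof.* The inequality is clear if $G\in\mathcal T$. Otherwise let $\Pi\le v(A,z)$, with $A\in\mathcal L$ and $z\ge0$. Then $\Pi$ is the projection of $G$ on the closed convex cone $\mathcal T_A$. So $u=G-\Pi$ satisfies
$$u\ge0,\qquad\langle u,v(A,1)\rangle\le0,\qquad\langle u,\Pi\rangle=0.$$
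The second relation says that $p_A\le1/4$.

If $z>0$, then $0=\langle u,\Pi\rangle\le z\langle u,v(A,1)\rangle$, which forces $p_A=1/4$. If $z=0$, then $\Pi$ lies in every $\mathcal T_I$. It is then the projection of $G$ on each of them, so all $p_I\le1/4$.

The design gives $\langle u,g\rangle=0$. Hence $\|G+g-\Pi\|^2=\|u\|^2+\|g\|^2$. ∎

Let $\xi_3$ be the event
$$\sum_{\text{all rounds}}\ \sum_kn_k(\hat\mu_k-\mu_k)^2\le2T\sigma^2+4T\Delta^2.$$
A centred $1$-sub-Gaussian variable $Z$ has $\mathbb Ee^{Z^2/4}\le\sqrt2$, and the sum has at most $T$ terms with $n_k>0$. So $\mathbb P(\xi_3^c)\le2^{T/2}e^{-T/2-x}\le e^{-x}$.

Each $C(I)$ contains a vector with entries bounded by $2J^2$ in absolute value. Indeed, take $m=-1$ if $I=\emptyset$, and $m_k=\max(1-2\operatorname{dist}(k,I),-2J^2)$ otherwise. By (2) and Cauchy–Schwarz, $\sum_kw_kh_{I,k}^2\le16J^4\le J^6$. Therefore
$$\|g\|^2\le J^{30}\,n\sum_kw_k\hat\mu_k^2.$$
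On $\xi_1\cap\xi_2\cap\xi_3$, Lemma 6 then gives
$$\sum_{\text{all rounds}}\|g\|^2\le10\,J^{30}\,T\,(J^{14J}D+\sigma)^2.$$

Let $\varepsilon_j$ be the distance from $G$ to $\mathcal T$ at the end of epoch $j$. Each epoch starts inside $\mathcal T$. Lemma 7 and Cauchy–Schwarz yield
$$\sum_j\varepsilon_j\le J^{16}\sqrt T\,(J^{14J}D+\sigma)\le J^{-14}TD+T\Delta/J, \tag{3}$$
where the last step uses $T\ge J^{30J}$ and $x\ge J^{34}$.

### Step 5: The score of the true interval

In each round, put $g^\circ=n\sum_kw_k\operatorname{sign}(\mu_k)\hat\mu_k$. Put $g^*=g_{A^*}$ if $A^*$ is in the current list, and $g^*=g^\circ$ otherwise.

Both quantities have the form $g=n\sum_kw_kh_k\hat\mu_k$, where $\sum_kw_k(2h_k\mu_k/\Delta-h_k^2)\ge3/4$. Since $n_k\ge nw_k$,
$$\mathbb E\big[e^{-\Delta g/\sigma^2}\mid\text{past}\big]\le\exp\Big(-\frac{n\Delta^2}{2\sigma^2}\sum_kw_k\big(2h_k\mu_k/\Delta-h_k^2\big)\Big)\le\exp\Big(-\frac{3n\Delta^2}{8\sigma^2}\Big).$$

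Let $X_j^\circ$ and $X_j^*$ be the sums of $g^\circ$ and $g^*$ over epoch $j$. For $0\le i<i'\le J+1$, put
$$Z_{i,i'}=\sum_{j\le i}X_j^\circ+\sum_{j\ge i'}X_j^*.$$
Let $\xi_4$ be the event that, for all such pairs,
$$Z_{i,i'}\ge\frac38(J+1+i-i')\,T_e\Delta-\Big(\frac38-\frac7J\Big)T\Delta.$$
By Markov's inequality, $\mathbb P(\xi_4^c)\le(J+2)^2e^{-(3/8-7/J)x}$. Since $(J-2)T_e\ge(1-5/J)T$, on $\xi_4$ we have
$$Z_{i,i'}\ge-T\Delta\ \text{ always},\qquad Z_{i,i'}\ge5T\Delta/J\ \text{ if }i'\le i+3. \tag{4}$$

### Step 6: Conclusion

The events $\xi_1,\dots,\xi_4$ hold together with probability at least $1-J^9e^{-(3/8-7/J)x}$. We show that the output is then correct.

Let $j_0$ be the first $j\le J$ with $S_j\ge\Delta$, or $J+1$ if there is none. Note that $j_0\ge2$. For $j\le j_0-2$ we have $X_j^\circ\le T_eY_j\le T_e\Delta/J$. Applying (4) with $i=j_0-2$ gives
$$\sum_{j\ge i'}X_j^*\ge4T\Delta/J\qquad\text{for }i'\in\{j_0,j_0+1\},\ i'\le J+1. \tag{5}$$
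In particular $j_0\le J$, because an empty sum is zero.

Define $\beta_j=3z_j$ if $A_j=A^*$, and $\beta_j=-z_j$ otherwise. Since $S_{j_0-1}<\Delta$, the cap gives $\beta_{j_0}\ge-T\Delta/J$.

For $j\ge j_0$, Lemma 6 shows that $A^*\in\mathcal L_j$. Its score at the end of the epoch is $\beta_j+X_j^*$, and the corresponding coordinate of $\Pi$ is smaller by at most $\varepsilon_j$. The cap lowers $\beta_{j+1}$ only when $A_{j+1}=A^*$. Therefore
$$\beta_{j+1}\ge\min\big(\beta_j+X_j^*-\varepsilon_j,\ 3TS_j/J\big).$$
Iterating this inequality,
$$\beta_{J+1}+\sum_j\varepsilon_j\ge\min\Big\{\beta_{j_0}+\sum_{j\ge j_0}X_j^*,\ \min_{j_0\le i\le J}\Big(\frac{3TS_i}J+\sum_{j>i}X_j^*\Big)\Big\}.$$

By (5), the first term and the term $i=j_0$ are at least $3T\Delta/J$. For $i>j_0$ we have $S_i\ge J\Delta$, so by (4) the corresponding term is at least $2T\Delta$. Together with (3), this gives
$$\beta_{J+1}\ge2T\Delta/J-J^{-14}TD.$$

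*If $A^*\ne\emptyset$,* Lemma 5 gives $\beta_{J+1}\ge T\Delta/J>0$. So $A_{J+1}=A^*$, and $z_{J+1}\ge T\Delta/(3J)>J^{-14}T\hat D$. The algorithm returns $A^*$.

*If $A^*=\emptyset$ and $A_{J+1}\neq\emptyset$,* we use $D\le\hat D+\rho_0\Delta$ to get $z_{J+1}=-\beta_{J+1}\le J^{-14}T\hat D$. The algorithm returns $\emptyset$, as it also does when $A_{J+1}=\emptyset$. ∎

## D Proof of Proposition 4

Suppose that no such design exists. We derive a contradiction.

We first note that every contested arm belongs to exactly the same members of $\mathcal L$ as some active arm. To see this, move left from it as long as the set of members containing the current arm stays the same. The last arm reached is contested, and equals $a$ or $b+1$ for some $[a,b]\in\mathcal L$. The assumption on $p$ implies $|\mathcal L|\ge2$, so active arms exist.

### Step 1: Duality

We use the variables $H_{I,k}=w_kh_{I,k}$. Let $\mathcal X$ be the closed convex set of pairs $(w,H)$ such that $w$ is a probability vector on the active arms and $\sum_Ip_IH_{I,k}=0$ for all active $k$. For $m\in C(I)$, put
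$$f_{I,m}(w,H)=\sum_{k\text{ active}}\big(2H_{I,k}m_k-H_{I,k}^2/w_k\big),$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. This function is concave, upper semicontinuous and bounded above. The vector $H_I$ is bounded on each of its superlevel sets.

By assumption, the sets $\{f_{I,m}\ge3/4\}$ have empty intersection. Any finite subfamily involving every $I$ has compact intersection. So some such finite subfamily has $\max_{\mathcal X}\min f_{I,m}<3/4$.

By the separating hyperplane theorem, some convex combination of these finitely many functions has supremum below $3/4$. They are bounded above, so we may perturb the weights to make them all positive. Now group the terms by $I$ and use the convexity of $C(I)$. We obtain weights $\lambda_I>0$ of sum $1$, and vectors $m^I\in C(I)$, with
$$\sum_I\lambda_If_{I,m^I}<\frac34\quad\text{on }\mathcal X.$$

Put $\theta_I=p_I/\lambda_I$ and $y=\sum_Ip_Im^I/\sum_Ip_I\theta_I$. The vector $y$ is concave on $W$. Take $w$ concentrated on one active arm $k$, and $H_{I,k}=m_k^I-\theta_Iy_k$. This is a point of $\mathcal X$, and it gives
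$$\sum_I\lambda_I(m_k^I-\theta_Iy_k)^2<\frac34\qquad\text{for every active }k. \tag{6}$$

### Step 2: The majority interval

For $t\ge0$ and $|m|\ge1$, we have $t^2+m^2-\frac34\ge2t\sqrt{m^2-3/4}$. It follows that
$$(m+t)^2-\frac34\ \ge\ \begin{cases}3t&\text{if }m\ge1,\\-t&\text{if }m\le-1,\\-0.256\,t&\text{if }m\le-3,\\-0.152\,t&\text{if }m\le-5,\\-0.108\,t&\text{if }m\le-7.\end{cases} \tag{7}$$

Let $k$ be active. By (6), $y_k\ne0$. Let $\omega$ be the $p$-mass of the members for which $m_k^I$ and $y_k$ have opposite signs. The first two lines of (7), with $t=\theta_I|y_k|$, turn (6) into $3\omega-(1-\omega)<0$. So $\omega<1/4$.

Write $q_k=\sum_{I\ni k}p_I$. By the opening remark, $q_k\notin[1/4,3/4]$ for every arm. Let $A=\{k:q_k>3/4\}$. An arm between two arms of $A$ has $q_k>1/2$, so $A$ is an interval. For an active arm, $y_k>0$ exactly when $k\in A$.

Every member $I\ne A$ is in the minority at some arm, so $p_I<1/4$. The assumption on $p$ therefore implies
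$$p_A\le1/4, \tag{8}$$
where $p_A=0$ if $A\notin\mathcal L$.

### Step 3: The case $A=[a,b]\neq\emptyset$

Some member has left endpoint $a$, and some member has right endpoint $b$. So the contested arms among $a-1,a,b,b+1$ are active. Every $I\ne A$ differs from $A$ at one of these contested arms. If there were at most three of them, we would get $1-p_A<3/4$, contrary to (8). So there are four, and we relabel them $1,2,3,4$.

Split the members into three types:

- type L if $I\ne\emptyset$ and $\min I>a$;
- type R if $I\ne\emptyset$, $\min I\le a$ and $\max I<b$;
- type 0 if $I=\emptyset$ or $I\supseteq A$.

A member of type L omits arm 2 and has $m_1^I\le-3$. A member of type R omits arm 3 and has $m^I_4\le-3$. Let $\lambda_0,\lambda_L,\lambda_R$ be the total weights of the three types. Put $\phi(t)=2t-t^2$ and $\psi(t)=6t-t^2$.

**Lemma 8.** *There are positive $c_2,c_3$ with $c_2+c_3\ge1$, and nonnegative vectors $\xi,\zeta,\eta\in\mathbb R^4$ in which all $\xi_k$ and $\zeta_3,\zeta_4,\eta_1,\eta_2$ are at most $1$, with the following properties. First,*
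$$\begin{gathered}\xi_1+c_2\xi_2+c_3\xi_3+\xi_4\le\tfrac32,\\ c_2\zeta_2-\zeta_1-c_3\zeta_3-\zeta_4\ge\tfrac12,\qquad c_3\eta_3-\eta_4-c_2\eta_2-\eta_1\ge\tfrac12.\end{gathered} \tag{9}$$
*Second, each of the four sums*
$$\begin{aligned}&\lambda_0\phi(\xi_1)+\lambda_L\psi(\zeta_1)+\lambda_R\phi(\eta_1),\\&\lambda_0\phi(\xi_k)+\lambda_L\phi(\zeta_k)+\lambda_R\phi(\eta_k)\qquad(k=2,3),\\&\lambda_0\phi(\xi_4)+\lambda_L\phi(\zeta_4)+\lambda_R\psi(\eta_4)\end{aligned} \tag{10}$$
*is at least $\frac34(\lambda_0+\lambda_L+\lambda_R)$. The vector of a type of weight zero, and its condition in (9), are omitted.*

*Proof.* The statement is homogeneous in the weights and symmetric under reflection, so assume $\lambda_L\ge\lambda_R$. Each row of the following table is a solution. The last column is rounded down, and all other entries are exact.

| $c_2,c_3$ | $\lambda_0,\lambda_L,\lambda_R$ | $\xi$ | $\zeta$ | $\eta$ | Sums (10) |
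|---|---|---|---|---|---|
| .5, .5 | 1, 0, 0 | .5, .5, .5, .5 | | | .75, .75, .75, .75 |
| .5, .5 | 25, 3, 0 | .3, .6, .6, .6 | .5, 2, 0, 0 | | 21, 21, 21, 21 |
| .5, .5 | 8, 1, 1 | .375, .75, .75, .375 | .5, 2, 0, 0 | 0, 0, 2, .5 | 7.62, 7.5, 7.5, 7.62 |
| 1, .5 | 25, 3, 0 | .078, .561, .574, .574 | 1.2, 1.85, .1, .1 | | 21.02, 21.01, 21.03, 21.03 |
| 1, .5 | 8, 1, 1 | .13, .66, .78, .32 | 1.15, 1.75, .2, 0 | 0, 0, 2.2, .6 | 7.52, 7.51, 7.53, 7.54 |
| 1, .5 | 0, 1, 0 | | .15, 1.5, .5, .5 | | .87, .75, .75, .75 |
| 1, .7 | 8, 1, 1 | .13, .68, .68, .21 | 1.15, 1.8, .2, 0 | 0, 0, 2, .9 | 7.52, 7.54, 7.54, 7.59 |
| 1, .7 | 0, 1, 0 | | .15, 1.5, .5, .5 | | .87, .75, .75, .75 |
| 1, .7 | 0, 1, 1 | | .27, 1.27, .7, 0 | 0, .35, 1.6, .27 | 1.54, 1.50, 1.55, 1.54 |

The cone of weights with $\lambda_L\ge\lambda_R$ is generated by $(1,0,0)$, $(0,1,0)$ and $(0,1,1)$. The ray $(25,3,0)$ lies between the first two, and the ray $(8,1,1)$ between the first and the third. So the three cones generated by the three blocks of rows cover it.

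Write $(\lambda_0,\lambda_L,\lambda_R)=\sum_it_i\lambda^{(i)}$ with $t_i\ge0$, using the rows of one block, and keep the $c_2,c_3$ of that block. Average the vectors $\xi$ of these rows with weights proportional to $t_i\lambda_0^{(i)}$. Do the same for $\zeta$ with weights $t_i\lambda_L^{(i)}$, and for $\eta$ with weights $t_i\lambda_R^{(i)}$. Linearity preserves (9), and the concavity of $\phi$ and $\psi$ preserves the bounds on (10). ∎

We now define numbers $h_{I,k}$, which are nonnegative for $k\in I$ and nonpositive otherwise. Their absolute values are as follows.

- **Type 0:** $\xi_k$ where $I$ agrees with $A$, and $2-\xi_k$ where it does not.
- **Type L:** $\zeta_k$ at arms 1 and 2. At arms 3 and 4, $\zeta_k$ where $I$ agrees with $A$, and $2-\zeta_k$ where it does not.
- **Type R:** $\eta_k$ at arms 3 and 4. At arms 1 and 2, $\eta_k$ where $I$ agrees with $A$, and $2-\eta_k$ where it does not.

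Since $\phi(2-t)=\phi(t)$, the bounds on (10) give $\sum_I\lambda_I(2h_{I,k}m_k^I-h_{I,k}^2)\ge3/4$. Insert the inequality $(m-\theta y)^2\ge2h(m-\theta y)-h^2$ into (6). We find that $y_k\sum_Ip_Ih_{I,k}>0$ for $k=1,\dots,4$. With $c_1=c_4=1$, it follows that
$$\sum_Ip_IR_I<0,\qquad\text{where }R_I=-\sum_kc_k\operatorname{sign}(y_k)\,h_{I,k}.$$

By (9), $R_A\ge-3/2$, and $R_I\ge1/2$ for the types L and R. A member $I\ne A$ of type 0 disagrees with $A$ at arm 1, at arm 4, or at both arms 2 and 3. So it has $R_I\ge-3/2+2=1/2$ as well. By (8),
$$\sum_Ip_IR_I\ge-\tfrac32p_A+\tfrac12(1-p_A)\ge0,$$
which is a contradiction.

### Step 4: The case $A=\emptyset$

No arm belongs to all members. So the arms of $W'$ are active, and every nonempty member meets $W'$. From now on we restrict all vectors and intervals to $W'$.

The sequence $u=-y$ is positive and convex. Each $m^I$ is concave, so for $I\neq\emptyset$ it satisfies (1) with $\Delta=1$. In particular, the last four lines of (7) apply at distance at least $1,2,3,4$ from $I$, respectively.

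For a member $I$, write $m=m^I$ and $\theta=\theta_I$. Given weights $c_k\ge0$, put
$$\Gamma_k=\frac{(m_k+\theta u_k)^2-3/4}{u_k},\qquad F_I=\sum_kc_k\Gamma_k.$$
We shall find nonzero weights and $\kappa>0$ such that
$$\sum_kc_k\le3\kappa\qquad\text{and}\qquad F_I\ge\kappa\theta_I\ \text{ for all }I\ne\emptyset. \tag{11}$$
This is enough. Indeed, (7) then gives $F_\emptyset\ge-3\kappa\theta_\emptyset$. So $\sum_I\lambda_IF_I\ge\kappa(1-4p_\emptyset)\ge0$ by (8), which contradicts (6).

The inequality $F_I\ge\kappa\theta$ is unchanged if we multiply $u$ and divide $\theta$ by the same constant. Below, arms that fall outside $W'$ are dropped. This only removes terms for which we use nonpositive lower bounds.

**Case 1: every neighbour of a minimiser of $u$ has a value at least $3/2$ times the minimum.** Label this minimiser $0$ and normalise $u_0=1$. Take $c_{-1}=c_0=c_1=1$ and $\kappa=1$.

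If $I$ contains one of these arms, then (7) gives $F_I\ge(3-1-1)\theta$.

Otherwise, by symmetry, assume $\min I\ge2$. Put $s=-m_0-\theta$, so that $\Gamma_0=s^2-\frac34$. We have $m_0+2\le m_1<0$, and $(m_1+\theta u_1)_+^2/u_1$ is nondecreasing in $u_1$. Hence
$$\Gamma_1\ge\tfrac23\big(2+\tfrac\theta2-s\big)_+^2-\tfrac12.$$
Minimising over $s$, and using (7) at arm $-1$, we get
$$F_I\ge\tfrac25\big(2+\tfrac\theta2\big)^2-\tfrac54-0.152\,\theta=0.35+0.648\,\theta+0.1\,\theta^2\ge\theta.$$

**Case 2: otherwise.** Call the minimiser and its neighbour of smaller value the *pair*. Their values of $u$ are within a factor $3/2$ of each other. By convexity, every other value is at least as large as both.

Give weight $1$ to each arm of the pair. On each side, give weight $\gamma_i$ to the arm at distance $i-1$ from the pair, where
$$\gamma_2=0.48,\qquad\gamma_i=\frac{0.84}{i(i-1)}\quad(i\ge3).$$
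Thus $\gamma_3=0.14$, $\gamma_4=0.07$, $\sum_{i\ge5}\gamma_i=0.21$ and $\sum_{i\ge2}\gamma_i=0.9$. The total weight is at most $3.8$, and we take $\kappa=19/15$.

*Members that meet the pair.* If $I$ has at least two arms, it carries weight at least $1.48$, so $F_I\ge(4\cdot1.48-3.8)\theta\ge\kappa\theta$. If $I$ is a single arm, (7) gives
$$F_I\ge\big(3-1.48-0.256\cdot0.62-0.152\cdot0.21-0.108\cdot0.49\big)\theta\ge1.276\,\theta\ge\kappa\theta.$$

*Members that miss the pair.* After a reflection if necessary, label the pair $0,1$, so that $d=\min I\ge2$. Normalise $u_0=1$. Then $u_1\ge2/3$, and $u_k\ge1$ for all other $k$. Put
$$s=-m_0-\theta,\qquad\alpha=(1-m_0)/d\ge2,$$
so that $1+\theta=\alpha d-s$ and $s\ge3-\theta$.

If $\theta<1/2$, then $\Gamma_0\ge5.5\ge11\theta$. The other terms total at least $-2.8\theta$, and (11) follows.

So let $\theta\ge1/2$. We claim that
$$\begin{gathered}\Gamma_0=s^2-\tfrac34,\qquad\Gamma_1\ge-\tfrac98,\\ \Gamma_i\ge(\alpha i-s)_+^2-\tfrac34\ \ (2\le i\le d),\qquad\Gamma_i\ge-\tfrac34\ \ (i>d).\end{gathered} \tag{12}$$
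Only the third bound needs proof. For $2\le i<d$, we have $m_i<0$ and $u_i\ge1$, so $\Gamma_i\ge(m_i+\theta)_+^2-\frac34$. Concavity gives $m_i\ge m_0+\alpha i$. For $i=d$, we have $\Gamma_d\ge\frac1{4u_d}+2\theta+\theta^2u_d$. This is nondecreasing in $u_d\ge1$, so it is at least $(1+\theta)^2-\frac34$.

*Sub-case $d=2$.* Use (12) for the arms $0,1,2$, and for the first arm to the right of $I$, whose weight is at most $0.14$. By (7), the remaining arms contribute at least
$$-\big(0.256\cdot0.07+0.152\cdot(0.21+0.9)\big)\theta.$$
Therefore
$$F_I-\kappa\theta\ge(3-\theta)_+^2+0.48(1+\theta)^2-1.454\,\theta-2.34.$$
For $\theta\le3$, the right side equals $1.48\theta^2-6.494\theta+7.14$, which has negative discriminant. For $\theta\ge3$ it is increasing. So it is positive.

*Sub-case $d\ge3$.* The arms to the left of the pair are at distance at least $4$ from $I$, so they contribute at least $-0.108\cdot0.9\,\theta$. Note that $\kappa+0.108\cdot0.9\le1.364$. Define
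$$\Phi_d(s)=s^2+\sum_{i=2}^d\gamma_i(2i-s)_+^2-1.364\,(2d-s).$$
By (12), and since $\alpha/2\ge1$,
$$\begin{aligned}F_I-\kappa\theta&\ge s^2+\sum_{i=2}^d\gamma_i(\alpha i-s)_+^2-1.364(\alpha d-s-1)-2.55\\&\ge\frac\alpha2\,\Phi_d\Big(\frac{2s}\alpha\Big)-1.186.\end{aligned}$$
It remains to show that $\Phi_d\ge1.186$ on $\mathbb R$.

For $P\ge0$ and real $Q$, we have $(P-Q)_+^2\ge\frac{13}{16}P^2-\frac{13}3Q^2$. Apply this with $P=2i-1$ and $Q=s-1$ for each $i\ge5$. Since $\frac{13}{16}\gamma_i(2i-1)^2\ge2.73>2\cdot1.364$, we get
$$\Phi_d(s)\ge\Phi_4(s)-0.91(s-1)^2\qquad(d\ge4).$$
For $s\le4$,
$$\begin{aligned}\Phi_3(s)&=1.62s^2-4.156s+4.536\ge1.8,\\ \Phi_4(s)-0.91(s-1)^2&=0.78s^2-3.456s+5.378\ge1.5.\end{aligned}$$
For $s\ge4$, both left sides are at least
$$s^2-0.91(s-1)^2-1.364(8-s)=0.09s^2+3.184s-11.822\ge2.3.$$

This proves (11) in all cases, and completes the proof of Proposition 4. ∎
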